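# The price of alignment: depth barriers for feedback alignment in linear and zero-initialised ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct feedback alignment (DFA) is thought to work because each layer first aligns with its random feedback. We ask how many layers can do so in a given number of steps.

For linear networks with one output, a zero initial readout and no anti-aligned layer, we bound the total alignment in terms of training time and sharpness. The bound allows any data, widths, hidden initialisation and constant layerwise learning rates. If a stable full-batch run halves its error in $T$ steps and never exceeds its initial loss, then gradient alignment times weight alignment, summed over layers, is at most $\log_2(4T)$, up to a correction that vanishes at large width for random feedback. For online learning that converges to a linear teacher on Gaussian inputs, the stability assumption can be dropped. An explicit family of networks attains the bound up to a logarithmic factor in time.

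From zero initialisation, the barrier also covers several outputs, momentum and arbitrary preset schedules. For depth-$L$ linear networks with full batches and full-rank feedback, tolerating a factor of two in the learning rate requires $\Omega(2^L/L)$ steps. For ReLU networks with non-negative inputs, one-hot labels and Gaussian feedback, it requires $\Omega(2^{L/2}/\sqrt L)$ steps with high probability.

## Introduction

Backpropagation (BP) sends the output error down a network through the transposed forward weights. Lillicrap et al. (2016) found that fixed random matrices can replace them, and Nøkland (2016) sent the error straight to every layer.

Consider a bias-free network of depth $L\ge2$ and widths $n_l$, with $h_0=x\in\mathbb R^N$, $a_l=W_lh_{l-1}$, $h_l=g(a_l)$ and output $\hat y=a_L$. We use the square loss and write $r=y-\hat y$. One DFA step is
$$
\Delta W_l=\eta_l\,\big\langle\,[(F_lr)\odot g'(a_l)]\,h_{l-1}^\top\big\rangle , \tag{1}
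$$
where the brackets average over a batch and the feedback matrices $F_l$ are fixed. In the last layer $F_L=I$ and the factor $g'$ is absent.

Refinetti et al. (2021) explained how (1) can come to approximate the gradient. The matrix $W_{l+1}$ turns towards $F_{l+1}F_l^\top$, and this *weight alignment* (WA) produces *gradient alignment* (GA). In their experiments it spreads from the bottom layer to the top. Their theory locates the obstacles in badly conditioned alignment matrices and in convolutional structure. A fully connected linear network with one output has neither obstacle, so it is the most favourable case.

We show that depth is an obstacle even there. Each aligned layer amplifies the relative changes of the layer below it. The step size must be small enough for the top of the network, and the bottom then moves exponentially slowly.

**Related Work.** Lillicrap et al. (2016) found a conserved quantity of two-layer linear feedback alignment, and Robertson & Koyejo (2024) gave a version for ReLU neurons. Our identity (4) is a discrete-time relative of these laws.

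The closest results are those of Baldi et al. (2018) on linear chains and Girotti et al. (2021) on simultaneously diagonal linear networks. They reduce the continuous-time dynamics to a polynomial equation of degree $2^L-1$, so the doubling of degree at each layer is their observation. Both prove convergence, and Girotti et al. also give sufficient step sizes. To our knowledge, no lower bound on the number of DFA steps that grows with depth was known.

Known negative results concern two layers. Wide networks can fit without aligning (Song et al., 2021), and low-rank factorisation can be suboptimal (Garg & Vempala, 2022). For BP, Shamir (2019) proved an exponential lower bound for linear networks of width one, but sufficient width removes it (Du & Hu, 2019; Hu et al., 2020). Width does not remove ours. Experimentally, Boeshertz et al. (2026) report poor alignment in deeper networks, and Hao et al. (2026) report DFA runs where GA is concentrated at one end of the network.

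**Contributions.**

1. For scalar-output linear networks with a zero initial readout and no anti-aligned layer, we prove that the cost of alignment is multiplicative over layers (Theorems 1 and 2).
2. We construct networks that realise any prescribed profile of positive alignments, to any accuracy, at this cost up to a logarithmic factor (Theorem 3).
3. For the zero-initialised linear and ReLU networks described in the abstract, we show that every preset schedule needs exponentially many steps or an exponentially precise learning rate (Theorem 4).

## 1. Alignment is paid for in training time

In this section $g$ is the identity, $n_L=1$ and $W_L^0=0$. The other initial weights are arbitrary, which includes linear residual networks. The rates $\eta_l>0$ are arbitrary constants, so we may take each $F_l$ to be a unit vector.

Write $H_l=W_l\cdots W_1$ and $b_l=(W_L\cdots W_{l+1})^\top$, with $H_0=I$ and $b_L=1$. The network computes $\hat y=w\cdot x$ with $w=b_0$. With $u_t=\langle r x\rangle$ at step $t$, Eq. (1) reads
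$$
W_l^{t+1}=W_l^t+\eta_lF_l\,(H_{l-1}^tu_t)^\top . \tag{2}
$$

### 1.1 Observables

**Alignment.** Following Refinetti et al. (2021), we set, for $1\le l<L$,
$$
\mathrm{GA}_l=\cos(F_l,b_l),\qquad \mathrm{WA}_{l+1}=\cos\big(F_{l+1}F_l^\top,\;W_{l+1}-W_{l+1}^0\big).
$$
A cosine with a zero argument is $0$. We measure WA on the change in the weights, so that a large initial matrix cannot hide it. At zero initialisation this is their definition.

**Initial overlap.** Alignment that is built into the initial weights costs nothing, so we discount it. Put $S_0=\mathbb R^N$ and $S_l=W_l^0S_{l-1}+\mathbb RF_l$. Let $\delta_l$ be the length of the projection of $F_l$ onto $W_l^0S_{l-1}$.

At zero initialisation $\delta_l=0$. If the $F_l$ are uniform on the sphere, independent of each other and of the initial weights, then $\mathbb E\,\delta_l^2\le (N+l-1)/n_l$, because $\dim S_{l-1}\le N+l-1$. The *alignment product* is
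$$
\mathcal A=\prod_{l=1}^{L-1}\Big(1+\mathrm{GA}_l\,(\mathrm{WA}_{l+1}-\delta_l)_+\Big).
$$

**Sharpness.** One step changes $w$ by $Ku_t+O(|u_t|^2)$, where
$$
K=\sum_{l=1}^L\eta_l\,(F_l\cdot b_l)\,H_{l-1}^\top H_{l-1}.
$$
Let $\Sigma=\mathbb E\,xx^\top$, $|v|_\Sigma^2=v^\top\Sigma v$ and $\lambda=\lambda_{\max}(\Sigma^{1/2}K\Sigma^{1/2})$. The learning rates are included in $\lambda$. A solution can be linearly stable under full-batch training only if $\lambda\le2$.

### 1.2 The alignment budget

**Theorem 1.** *Run (2) with any vectors $u_t$. At every time $T$ at which $\mathrm{GA}_l\ge0$ for all $l$,*
$$
\mathcal A\;|w|_\Sigma^2\;\le\;\lambda\;\sum_{t<T}w\cdot u_t , \tag{3}
$$
*where $\mathcal A$, $w$ and $\lambda$ are evaluated at time $T$.*

*Proof.* Define the accumulated signal and its quadratic variation,
$$
q_l^t=\sum_{s<t}H_l^su_s,\qquad V_l^t=\sum_{s<t}|H_l^su_s|^2 .
$$
Summing (2) gives $W_l=W_l^0+\eta_lF_lq_{l-1}^\top$ at all times. The increments satisfy $\Delta q_l=W_l\Delta q_{l-1}$. Summing this relation and using $2q\cdot\Delta q=\Delta|q|^2-|\Delta q|^2$ gives
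$$
q_l=W_l^0q_{l-1}+Z_lF_l,\qquad Z_l=\tfrac{\eta_l}2\big(|q_{l-1}|^2-V_{l-1}\big). \tag{4}
$$
In particular $q_l\in S_l$.

Let $P$ project onto $W_l^0S_{l-1}$. Then $(I-P)q_l=Z_l(I-P)F_l$, so $F_l\cdot q_l\le\delta_l|q_l|+|Z_l|$. Since $\mathrm{WA}_{l+1}=\cos(F_l,q_l)$, we obtain
$$
|Z_l|\ge(\mathrm{WA}_{l+1}-\delta_l)_+\,|q_l| . \tag{5}
$$

At time $T$ put $J_l=b_l\cdot q_l$. Since $b_{l-1}=W_l^\top b_l$, Eq. (4) gives
$$
J_{l-1}=b_l\cdot W_lq_{l-1}=J_l+(b_l\cdot F_l)\,\tfrac{\eta_l}2\big(|q_{l-1}|^2+V_{l-1}\big)\ \ge\ J_l+\mathrm{GA}_l\,|b_l|\,|Z_l| .
$$
By (5) and $|b_l||q_l|\ge J_l$, the right side is at least $J_l$ times the $l$th factor of $\mathcal A$. Hence $J_0\ge\mathcal AJ_{L-1}$.

The readout starts at zero, so $b_{L-1}=\eta_Lq_{L-1}$ and $J_{L-1}=|b_{L-1}|^2/\eta_L$. Every term of $K$ is positive semidefinite, so $\eta_L\|H_{L-1}\Sigma^{1/2}\|^2\le\lambda$. Therefore
$$
|w|_\Sigma^2=|\Sigma^{1/2}H_{L-1}^\top b_{L-1}|^2\le\lambda J_{L-1}\le\lambda J_0/\mathcal A .
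$$
As $J_0=w\cdot q_0$, this is (3). ∎

**Only logarithmically many layers can align.** In full-batch training $u_t=\Sigma(w^*-w^t)$, where $w^*$ is a least-squares solution. Assume $|w^*|_\Sigma>0$, and suppose that the error $|w^t-w^*|_\Sigma$ never exceeds its initial value and has been halved at time $T$. If all $\mathrm{GA}_l\ge0$ and $\lambda\le2$ at that time, then (3) and Cauchy–Schwarz give $T\ge\mathcal A/4$. Since $\log_2(1+z)\ge z$ on $[0,1]$,
$$
\textbf{Alignment budget:}\qquad\sum_{l=1}^{L-1}\mathrm{GA}_l\,\mathrm{WA}_{l+1}\ \le\ \log_2(4T)+\sum_{l=1}^{L-1}\delta_l . \tag{6}
$$
For random feedback, the last sum has mean at most $1$ once all hidden widths exceed $L^2(N+L)$. Keeping GA and WA above a fixed positive level in every layer of a wide network thus takes $e^{\Omega(L)}$ steps.

At zero initialisation, $q_l=Z_lF_l$ and $b_l=\eta_{l+1}(F_{l+1}\cdot b_{l+1})q_l$. If all $\mathrm{GA}_l$ are positive, then every GA and WA equals $1$, and $\mathcal A=2^{L-1}$.

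### 1.3 Online learning needs no stability assumption

A full-batch run could land exactly on an unstable solution. In the online teacher-student setup, this has probability zero.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Fix the initial weights, feedback and rates as above. Train on one fresh sample per step, with $x_t\sim\mathcal N(0,\Sigma)$, $\Sigma\succ0$, and $y_t=w^*\cdot x_t$, $w^*\ne0$. Almost surely, if the weights converge to a limit with $w=w^*$ and all $\mathrm{GA}_l>0$, then*
$$
\sum_{t\ge0}\frac{|r_t\,y_t|}{\mathbb E\,y^2}\ \ge\ \frac{\mathcal A}{C_0},
$$
*where $\mathcal A$ is evaluated at the limit.*

The left side is an area under the learning curve. A step at the initial error contributes $1$ on average. From zero initialisation, a run that ends aligned must therefore accumulate an error of order $2^L$, whatever its learning rates. The proof is in App. A.

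## 2. Can the whole budget be spent?

It can, and it can be divided among the layers in any way. Choose $\beta_1,\dots,\beta_{L-1}\in(0,1]$ and put
$$
D=\prod_{l<L}(1+\beta_l),\qquad \Lambda=1+\sum_{l<L}\beta_l\le1+\log_2D .
$$
Train the linear network on the single example $x=y=1$, with
$$
W_l^0=\sqrt{1-\beta_l}\;O_l,\quad \eta_l=2\eta\sqrt{\beta_l}\quad(l<L),\qquad W_L^0=0,\quad\eta_L=\eta/D .
$$
Here $O_l$ has orthonormal columns that are orthogonal to $F_l$, so $\delta_l=0$. Such a matrix exists when $n_l>n_{l-1}$, and it is not needed when $\beta_l=1$.

**Theorem 3.** *Let $0<\varepsilon\le1$ and $0<\eta\le\varepsilon/(100\Lambda D)$. The residual $r_t$ decreases to zero, and $\sum_tr_t\le2/\eta$. The weights converge, and at the limit $\lambda\le1$,*
$$
\mathrm{GA}_l=\mathrm{WA}_{l+1}>0,\qquad \sum_{l<L}\big|\mathrm{GA}_l^2-\beta_l\big|\le\varepsilon .
$$

The proof is in App. B. At the limit $\mathcal A\ge e^{-\varepsilon}D$. For fixed $\varepsilon$, the largest allowed $\eta$ gives $\sum_tr_t=O(\mathcal A\log 2\mathcal A)$, while Theorem 1 forces $\sum_tr_t\ge\mathcal A$. Thus the factor $1+\mathrm{GA}\cdot\mathrm{WA}$ per layer gives the exact exponential rate at every level of alignment.

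## 3. The case of zero initialisation

Refinetti et al. (2021) derive weight alignment for networks that start at zero. There the barrier holds for more general training rules, and without any assumption on GA.

### 3.1 Preset schedules must be long or finely tuned

Take examples $(x_\mu,y_\mu)_{\mu\le m}$ with $k$ outputs, and consider any rule of the form
$$
W_l^t=\eta\sum_{s<t}\sum_\mu\kappa_l(t,s,\mu)\,\big[(F_lr^s_\mu)\odot g'(a^s_{l,\mu})\big]\,(h^s_{l-1,\mu})^\top ,\qquad \kappa_l\ge0 . \tag{7}
$$
The coefficients $\kappa_l$ are fixed in advance and do not depend on the global rate $\eta>0$. They can encode a batch order, a separate schedule for each layer, heavy-ball momentum and preset weight-decay factors.

We treat two settings. Each has a measure $Y^t$ of the output size and a parameter $\theta\in(0,1]$.

**(a) Linear networks.** Batches are full, so $\kappa_l$ does not depend on $\mu$. Each $F_l$ has full column rank, and $R=\frac1m\sum_\mu y_\mu x_\mu^\top\neq0$. Put
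$$
Y^t=\frac{\|H_L^t\|\,\|\Sigma\|}{\|R\|},\qquad \frac1\theta=\operatorname{cond}(R)\,\max_l\operatorname{cond}(F_l).
$$
Norms are operator norms, and cond is the ratio of the extreme non-zero singular values.

**(b) ReLU networks.** We use $g'(0)=1$, so that zero weights can move. Labels are one-hot and $x_\mu\cdot x_\nu\ge0$ for all $\mu,\nu$, as for pixel intensities. The hidden feedback matrices are independent, with i.i.d. centred Gaussian entries, and are drawn independently of the data and of $\kappa$. With $n$ hidden neurons in total and $p\in(0,1)$, put
$$
Y^t=\max_\mu|\hat y_\mu^t|_1,\qquad \frac1\theta=\frac{n\,m\,k\,T\,(m+1)^{kT}}{p}.
$$

Fix $T\ge1$ and $B\ge1$. Call $\eta$ *admissible* if $1/B\le\max_{t\le T}Y^t\le B$. This asks only that the output becomes noticeable without exploding.

**Theorem 4.** *In setting (a), and with probability at least $1-p$ in setting (b), the admissible values of $\log\eta$ are covered by $T$ intervals, each of length*
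$$
\frac{L\log(7/\theta)+\log(8B^2)}{2^L-1}.
$$
*In setting (b) with $k=1$, this holds with $\theta=1$ for every choice of feedback.*

Suppose that all rates in some range $[\eta_0,2\eta_0]$ are admissible. In setting (a), at fixed $B$ and condition numbers, $T=\Omega(2^L/L)$. In setting (b), at fixed $B,k,m,p$ and for $n\le 2^{O(L)}$, $T=\Omega(2^{L/2}/\sqrt L)$. The dependence on $B$ is logarithmic, so tolerating very large transient outputs gains little.

The base $2$ cannot be improved in (a), or in (b) with $k=1$. In Theorem 3 with all $\beta_l=1$, a factor-two range of rates is admissible for $B=2$ and $T=400L2^L$. At width one with $F_l=1$, the weights of that example stay non-negative, so it is also a ReLU network.

### 3.2 Conditioning deteriorates doubly exponentially

The proof in App. C compares DFA with the run in which $r$ is replaced by $y$. This is the target-projection idea of Frenkel et al. (2021), applied to all layers. Its output is proportional to $\eta^{2^L-1}$, and we show that DFA follows it as long as the output is small. For almost all rates, the output therefore stays negligible or jumps from negligible to enormous in one step.

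For linear networks with $F_l^\top F_l=I$, recursion (11) below gives the weights of this comparison run:
$$
W_l\ \propto\ F_l\,(RR^\top)^{2^{l-2}}F_{l-1}^\top\qquad(l\ge2).
$$
App. D of Refinetti et al. (2021) has the exponent $l-1$ here. The two agree for $l=2,3$, the cases computed there. Beyond these, the effect of poor conditioning that they predicted is much stronger than stated.

## 4. What can evade the barrier?

**Fitting without aligning.** Theorems 1 and 2 limit alignment. From a non-zero initialisation, the readout alone may fit the data quickly. These two theorems also leave open several outputs and anti-aligned layers.

**Saturation.** Theorem 4 is false for $g=\tanh$. Take width one, $F_l=1$, $x=y=1$ and $\eta\in[1,2]$. Update each hidden layer once, from bottom to top, at rate $4\eta$. Then $h_l=\tanh(4\eta h_{l-1}^2)\in[\frac12,1]$. Each later readout step at rate $\eta/2$ multiplies the residual by a number in $[0,\frac78]$. This is consistent with Nøkland's (2016) success in training very deep tanh networks.

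**Normalisation.** Adaptive optimisers and normalisation layers fall outside (2) and (7). Boeshertz et al. (2026) find that orthogonalised updates and batch normalisation help deep feedback alignment considerably. Whether they allow all layers to align in polynomial time is not settled here.

## A. Derivation of the online bound

We show that a limit as in Theorem 2 almost surely has $\lambda\le C_0$, and then apply Theorem 1.

**A sharp step expands every direction.** Let $\xi\sim\mathcal N(0,M)$ with $M\succ0$ and $\lambda_{\max}(M)=\lambda$. We claim that if $\lambda$ exceeds an absolute constant $C_0$, then for every unit vector $v$,
$$
\mathbb E\log f>0,\qquad f=|v-\xi(\xi\cdot v)|^2 . \tag{8}
$$
Put $a=\xi\cdot v$, $\sigma^2=\mathbb Ea^2$ and $\omega=\min(\sigma^2,1)$. Then $f=1+a^2(|\xi|^2-2)\ge(1-a^2)^2$. Projecting $\xi$ on the top eigenvector of $M$ gives $\mathbb P(|\xi|^2<3)\le2/\sqrt\lambda$.

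Since $\mathbb P(|a|\ge\sigma/2)>0.6$, the event $\{|a|\ge\sigma/2,\ |\xi|^2\ge3\}$ has probability at least $\frac12$ when $\lambda\ge400$. On this event $\log f\ge\log(1+\sigma^2/4)\ge\omega/5$. So $\mathbb E(\log f)_+\ge\omega/10$.

The negative part is supported on $\{|\xi|^2<2\}$, where $a^2<2$. By Cauchy–Schwarz,
$$
\mathbb E(\log f)_-\le2\,(2/\sqrt\lambda)^{1/2}\;\mathbb E\big[\log^2|1-a^2|\,;\,a^2<2\big]^{1/2}.
$$
On $a^2\le\frac12$ we have $|\log(1-a^2)|\le2a^2\le1$, so this range contributes at most $12\omega^2$ to the last expectation. On $\frac12<a^2<2$, the function $\log^2|1-a^2|$ is integrable, and the density of $a$ is at most $\sigma^{-1}e^{-1/(4\sigma^2)}=O(\omega^2)$. Hence $\mathbb E(\log f)_-=O(\lambda^{-1/4}\omega)$, which proves (8).

**Logarithms of polynomials.** The inequality of Carbery & Wright (2001) states that, for Gaussian $x$ and a non-zero polynomial $Q$ of degree at most $d$,
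$$
\mathbb P\big(|Q(x)|\le\epsilon\,(\mathbb EQ^2)^{1/2}\big)\le Cd\,\epsilon^{1/d},
$$
with $C$ absolute. Thus $\mathbb E\log^2|Q(x)|$ is bounded on compact sets of non-zero polynomials of degree at most $d$. By uniform integrability, $\mathbb E\log|Q(x)|$ is continuous in the coefficients of such $Q$.

**Sharp solutions are not reached.** Let $\mathcal U$ be the set of weight configurations with $w=w^*$, all $\mathrm{GA}_l>0$ and $\lambda>C_0$. Fix $\bar{\mathbf W}\in\mathcal U$. Its matrix $\bar K$ is positive definite, because its first term is and the others are semidefinite. We use the norm $\|z\|_*=|\bar K^{-1/2}z|$.

At weights $\mathbf W$, write $w^*-w=\rho z$ with $\rho>0$ and $\|z\|_*=1$. A step on input $x$ has $u=\rho\,x(x\cdot z)$. It changes $w$ by $K(\mathbf W)u$ plus polynomial terms of degree at least two in $u$. Therefore
$$
\|w^*-w^{\rm new}\|_*^2=\rho^2\,Q_{\mathbf W,z,\rho}(x),
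$$
where $Q$ is polynomial in all its arguments and equals $1$ at $x=0$. Since $w^0=0\ne w^*$, it follows that almost surely $w^t\ne w^*$ for all $t$.

At $\mathbf W=\bar{\mathbf W}$ and $\rho=0$, the polynomial $Q$ is the $f$ of (8), with $\xi=\bar K^{1/2}x$ and $v=\bar K^{-1/2}z$. The covariance of $\xi$ has top eigenvalue $\lambda(\bar{\mathbf W})>C_0$. Moreover $z$ ranges over a compact set, and $\rho\to0$ as $\mathbf W\to\bar{\mathbf W}$. So $\bar{\mathbf W}$ has an open neighbourhood $\mathcal O$ in which the increment of $\log\|w^*-w^t\|_*$ has conditional mean bounded below by a positive constant, and bounded conditional second moment.

Apply the strong law for martingales to the centred increments multiplied by $\mathbf 1\{\mathbf W^t\in\mathcal O\}$. Almost surely, a run that eventually stays in $\mathcal O$ has $\|w^*-w^t\|_*\to\infty$. Convergence to a point of $\mathcal O$ therefore has probability zero. Countably many such neighbourhoods cover $\mathcal U$, so convergence to a point of $\mathcal U$ has probability zero.

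**Conclusion.** On the event of Theorem 2, inequality (3) holds for all large $T$. The sum $q_0^T=\sum_{t<T}r_tx_t$ converges, because $W_1$ does. Each factor of $\mathcal A$ is either continuous at the limit or takes its minimal value $1$ there. Letting $T\to\infty$ gives $\mathcal A\,\mathbb Ey^2\le\lambda\sum_tr_ty_t\le C_0\sum_t|r_ty_t|$. ∎

## B. Derivation of the matching construction

**Reduced dynamics.** We use the notation of the proof of Theorem 1, with $u_t=\eta r_t$ and rates $2\sqrt{\beta_l}$ and $1/D$. Put
$$
z=q_0,\qquad M_l=|q_l|^2-V_l,\qquad X_l=1-\beta_l+2\beta_lM_{l-1}.
$$
By (4), $Z_l=\sqrt{\beta_l}M_{l-1}$. The orthogonality assumptions then give
$$
W_l^\top q_l=X_lq_{l-1},\qquad |q_l|^2=(1-\beta_l)|q_{l-1}|^2+\beta_lM_{l-1}^2 .
$$
Since $\Delta M_l=2q_l\cdot W_l\Delta q_{l-1}$ and $b_{L-1}=q_{L-1}/D$, we obtain
$$
\Delta z=\eta r,\qquad \Delta M_l=2\eta r\,z\prod_{j\le l}X_j,\qquad b_l=\frac{q_l}D\prod_{l<j<L}X_j,\qquad \hat y=\frac zD\prod_{j<L}X_j .
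$$
Let $[\,\cdot\,]$ denote the sum of squared increments, and let $\phi_l(v)=(1-\beta_l)v+\beta_lv^2$. Summing $\Delta M_l=X_l\Delta M_{l-1}$ gives
$$
M_0=z^2-[z],\qquad M_l=\phi_l(M_{l-1})-\beta_l[M_{l-1}] .
$$
Put $D_l=\prod_{j\le l}(1+\beta_j)$ and $\zeta=5\eta\Lambda$, so that $\zeta D\le\varepsilon/20$. We will use
$$
\phi_l(1+e)=1+(1+\beta_l)e+\beta_le^2,\qquad \sum_{l<L}\beta_lD_{l-1}=D-1 .
$$

Call a time $t$ *regular* if $r_s\in[0,1]$ for all $s<t$ and $z_t^2\le1+2\zeta$. Up to a regular time, $z$, $M_l$ and $X_l$ are non-negative and non-decreasing.

**Upper bounds at a regular time.** We have $|q_l|^2\le\phi_l(|q_{l-1}|^2)$. Hence $|q_l|^2\le1+e_l$, where $e_0=2\zeta$ and $e_l=(1+\beta_l)e_{l-1}+\beta_le_{l-1}^2$. If $e_j\le4\zeta D_j$ for all $j<l$, then $e_l/D_l\le2\zeta+16\zeta^2D\le4\zeta$. By induction,
$$
M_l\le|q_l|^2\le1+4\zeta D_l,\qquad X_l\le(1+\beta_l)\,e^{8\zeta\beta_lD_{l-1}} . \tag{9}
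$$
As $\sqrt{1.1}\,e^{0.4}<2$, we get $z\prod_{j\le l}X_j\le2D_l$. Likewise, the product of any subset of $z,X_1,\dots,X_{L-1}$ is at most $2D$. It follows that $\Delta M_l\le4\eta D_lr$, $[M_l]\le5\eta D_l$ and $[z]\le2\eta$.

**Lower bounds at a regular time.** The recursion for $M_l$ gives $M_l-1\ge(1+\beta_l)(M_{l-1}-1)-5\eta\beta_lD_{l-1}$. Dividing by $D_l$ and summing,
$$
M_l\ge1+(z^2-1-\zeta)D_l . \tag{10}
$$
If $z^2>1+\zeta$, then all $X_l\ge1+\beta_l$, and so $\hat y>1$.

**Every time is regular.** Time $0$ is regular and $r_0=1$. Suppose that $t$ is regular and $r_t\in(0,1]$. By the last remark $z_t^2\le1+\zeta$. Hence $z_{t+1}^2\le1+\zeta+3\eta\le1+2\zeta$, and $t+1$ is regular. Changing the factors of $\hat y$ one at a time gives
$$
0\le\Delta\hat y\le2\Delta z+2\sum_l\Delta X_l\le2\eta r_t+16\eta(D-1)r_t\le0.16\,r_t .
$$
Thus $0<r_{t+1}\le r_t$, which completes the induction.

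**The limit.** The quantities $z$ and $M_l$ are monotone and bounded, so the weights converge by (4). Also $\sum_tr_t=z_\infty/\eta\le2/\eta$, so $r_t\to0$. At the limit, $\lambda=\lim\Delta\hat y/r_t\le0.16$.

If $z_\infty<1$, then all $M_l\le|q_l|^2\le1$ and $\hat y<1$, a contradiction. So (9) and (10) place both $M_l$ and $|q_l|^2$ in $[1-\zeta D_l,\,1+4\zeta D_l]$. All $X_l$ are positive, so $b_l$ is a positive multiple of $q_l$, and
$$
\mathrm{GA}_l=\mathrm{WA}_{l+1}=\sqrt{\beta_l}\,M_{l-1}/|q_l| .
$$
With $c=\zeta D_{l-1}\le\frac1{20}$ and $D_l\le2D_{l-1}$,
$$
1-10c\le\frac{(1-c)^2}{1+8c}\le\frac{\mathrm{GA}_l^2}{\beta_l}\le\frac{(1+4c)^2}{1-2c}\le1+12c .
$$
Summing gives $\sum_l|\mathrm{GA}_l^2-\beta_l|\le12\zeta D\le\varepsilon$. ∎

## C. Derivation of the learning-rate bound

A bar denotes the *reference run*, which is (7) with $\eta=1$ and $r_\mu$ replaced by $y_\mu$. Put
$$
d_l=2^l-1,\qquad \gamma=\tfrac12(\theta/7)^L,\qquad \epsilon_l=(7/\theta)^l\gamma .
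$$
Then $d_l=2d_{l-1}+1$, $\epsilon_L=\frac12$, and $(1+\gamma)(1+\epsilon_{l-1})^2-1\le7\epsilon_{l-1}=\theta\epsilon_l$.

**Comparison claim.** *For every $\eta>0$ and $t\le T$, if $Y^s\le\gamma$ for all $s<t$, then*
$$
\tfrac12\,\eta^{d_L}\bar Y^t\le Y^t\le\tfrac32\,\eta^{d_L}\bar Y^t .
$$

**The claim implies Theorem 4.** Let $\eta$ be admissible. As long as $\eta^{d_L}\bar Y^s\le\gamma/(2B)$, induction on $s$ gives $Y^s\le3\gamma/(4B)$, which is below both $\gamma$ and $1/B$. So there is a first $t\in\{1,\dots,T\}$ with $\eta^{d_L}\bar Y^t>\gamma/(2B)$. The claim applies at this time, and $Y^t\le B$ gives
$$
\gamma/(2B)<\eta^{d_L}\bar Y^t\le2B .
$$
Since $\bar Y^t$ does not depend on $\eta$, each $t$ confines $\log\eta$ to an interval of length $\log(4B^2/\gamma)/d_L$. This is the stated length. It remains to prove the claim.

### C.1 Linear networks

Let $R^s=R-H_L^s\Sigma$, so that $\|R^s-R\|\le Y^s\|R\|$. After absorbing $m$ into $\kappa_l$,
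$$
H_l^t=\eta\sum_{s<t}\kappa_l(t,s)\,F_lR^s(H_{l-1}^s)^\top H_{l-1}^t .
$$
In the reference run $\bar H_l^t=\pi_l^tG_l$, where $\pi_0^t=1$, $G_0=I$ and
$$
\pi_l^t=\pi_{l-1}^t\sum_{s<t}\kappa_l(t,s)\,\pi_{l-1}^s\ge0,\qquad G_l=F_lR\,G_{l-1}^\top G_{l-1}. \tag{11}
$$
For $l\ge2$, the range of $G_{l-1}^\top G_{l-1}$ lies in the row space of $R$. Since $F_l$ is injective,
$$
\|G_l\|\ge\theta\,\|F_l\|\,\|R\|\,\|G_{l-1}\|^2 .
$$
This also holds for $l=1$.

We show by induction on $l$ that $\|\eta^{-d_l}H_l-\bar H_l\|\le\epsilon_l\|\bar H_l\|$ at all times up to $t$. The case $l=0$ is exact. Comparing the two sums term by term bounds the difference by
$$
\big((1+\gamma)(1+\epsilon_{l-1})^2-1\big)\,\pi_l\,\|F_l\|\,\|R\|\,\|G_{l-1}\|^2\le\epsilon_l\,\pi_l\|G_l\| .
$$
The case $l=L$ is the claim.

### C.2 ReLU networks

Consider a neuron in hidden layer $l$ with feedback row $f\in\mathbb R^k$. Its reference pre-activation on example $\mu$ at time $t$ is $\bar a_\mu^t=f\cdot v$, where
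$$
v=\sum_{s<t}\sum_\nu\omega_{s\nu}\,y_\nu,\qquad \omega_{s\nu}=\kappa_l(t,s,\nu)\;g'(\bar a^s_\nu)\;\bar h^s_{l-1,\nu}\cdot\bar h^t_{l-1,\mu}\ \ge0 .
$$
The labels are one-hot, so $|v|_1=\sum\omega_{s\nu}$. We use the *margin condition*
$$
|f\cdot v|\ge\theta\,|f|_\infty|v|_1\quad\text{for all hidden neurons, all }\mu\text{ and all }t\le T. \tag{12}
$$
It does not involve $\eta$. For $k=1$ it holds with $\theta=1$.

**The margin condition implies the claim.** We show that every hidden pre-activation up to time $t$ satisfies $|\eta^{-d_l}a-\bar a|\le\epsilon_l|\bar a|$. This forces $a$ and $\bar a$ to have the same sign or both to vanish, so the two runs have the same gates $g'$.

We use induction on the layer and, within a layer, on time. By the induction hypothesis, the earlier gates of the neuron agree in the two runs. The rescaled inner products from layer $l-1$ agree within a factor $(1\pm\epsilon_{l-1})^2$, because activations are non-negative. For $l=1$ they agree exactly. Also $|f\cdot(r_\nu^s-y_\nu)|\le\gamma|f|_\infty$. Comparing term by term and using (12),
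$$
|\eta^{-d_l}a-\bar a|\le\theta\epsilon_l\,|f|_\infty\sum\omega_{s\nu}\le\epsilon_l|\bar a| .
$$
The reference output is a vector of the same form as $v$, without gates. The same comparison in the $\ell_1$ norm gives a relative error of at most $\theta\epsilon_L\le\frac12$, which is the claim.

**The margin condition is likely.** The vector $v$ depends on $f$ through the gates, so we count its possible values. Condition on $F_1,\dots,F_{l-1}$. In the reference run this fixes $\bar h_{l-1}$ at all times, and $f$ is still Gaussian.

Given the neuron's gates before time $t$, the $m$ vectors $v$ at time $t$ are fixed. The next gates are the indicators $\mathbf 1\{f\cdot v\ge0\}$. Homogeneous half-spaces in $\mathbb R^k$ have VC dimension $k$, so by Sauer's (1972) lemma they cut out at most $(m+1)^k$ subsets of $m$ points. There are thus at most $(m+1)^{kt}$ gate histories before time $t$. All vectors $v$ that can occur lie in a set of size at most $mT(m+1)^{kT}$, which does not depend on $f$.

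For a fixed $v\neq0$, a violation of (12) implies $|\cos(f,v)|<\theta\sqrt k$. A coordinate of a uniform unit vector in $\mathbb R^k$ lies in $(-\epsilon,\epsilon)$ with probability at most $\epsilon\sqrt k$. So the violation has probability at most $\theta k$. A union bound over neurons and vectors shows that (12) fails with probability at most $nmT(m+1)^{kT}\theta k=p$. ∎
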